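\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Variance-Reduced Accelerated Center-of-Gravity Methods\\
for Smooth Stochastic Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated stochastic methods have an optimal noise term but reduce the
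initial error only polynomially. Cutting-plane methods reduce it
exponentially, but their known bounds under bounded variance multiply the
sample cost by the dimension $d$. We show that recursive gradient estimation
gives both advantages at once. Under the assumptions used by Yu, Chen, and
Feng for {\it VR-Adam-SHANG}, our method {\it VR-Centroid} makes $O(K)$
gradient evaluations and has expected objective gap
\[
O\left(\frac{(Le^{-N/d}+(N-1)^{3/2}L_\delta)R^2}{K^2}
+\frac{R\sigma}{\sqrt K}\right)
\]
for any block length $N$ dividing $K$. Here $L$ and $L_\delta$ are the
smoothness constants of the objective and the noise, $\sigma^2$ bounds the
variance, and $R$ bounds the norm of a minimizer. The choice $N=K$ multiplies
the $LR^2/K^2$ term of their theorem by $e^{-K/d}$ and keeps the order of its
stochastic term. Shorter blocks move $L_\delta$ from the $1/\sqrt K$ term to
the $1/K^2$ term. When $L_\delta R\le\sigma$, the bound is optimal in every
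dimension, up to absolute constants, among methods without internal
randomization. The results concern the number of gradient evaluations, not
arithmetic cost.
\end{abstract}

\section{Introduction}

We study how many sampled gradients are needed to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}f(x),\qquad f(x)=\E_\xi[f(x,\xi)],
\end{equation}
where $f$ is convex and $L$-smooth and has a minimizer with
$\|x^\star\|\le R/2$. The gradient noise has variance at most $\sigma^2$ and
is $L_\delta$-Lipschitz in mean square. One sample may be evaluated at two
points. In this setting Yu, Chen, and Feng
\cite[Theorem~1 and Corollary~1]{ycf} prove that $K$ iterations of scalar
{\it VR-Adam-SHANG} give
\begin{equation}\label{eq:source}
\E[f(x_K^+)-f(x^\star)]
=O\left(\frac{LR^2}{K^2}+\frac{R\sigma+L_\delta R^2}{\sqrt K}\right).
\end{equation}
We have replaced their initial energy by its worst-case order $LR^2$. For an
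ill-conditioned objective, the first term can dominate long after $K$ exceeds
$d$. This paper shows that the same assumptions allow this term to decay
exponentially in $K/d$, with no dimension or logarithmic factor in the second.

\paragraph{Acceleration and adaptive scaling.}
Bounded variance alone gives the rate $O(LR^2/K^2+R\sigma/\sqrt K)$
\cite{lan}. It is optimal when $d$ is large relative to $K$ \cite{ny}, so a
better bound must involve the dimension or the curvature spectrum. Adaptive
methods reduce the parameter knowledge needed for this rate \cite{jilan}.
Diagonal and matrix preconditioners replace its constants by anisotropic ones
\cite{kov1,kov2}. In these results the cost still grows like a power of the
smoothness constant.

\paragraph{Cutting planes and noise.}
With exact gradients, the center-of-gravity method \cite{levin,newman} reaches
accuracy $\epsilon$ in $O(d\log(LR^2/\epsilon))$ steps. Cutting-plane centers
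were combined with gradient steps in \cite{bubecklee}. The recent preprint
\cite{alldim} studies optimal complexity across all dimensions; its stochastic
version (Appendix~G.2) uses a minibatch for every cut. Under bounded variance,
Marsden, O'Carroll, Sidford, and Zhang \cite[Corollary~4]{mosz} obtain
$\tilde O(d+d\,R^2\sigma^2/\epsilon^2)$ evaluations. They ask whether the
additive cost $\tilde O(d+R^2\sigma^2/\epsilon^2)$ is possible, and prove it
when the noise has light tails at scale $\sigma/\sqrt d$ in every direction.

\paragraph{Variance reduction.}
STORM \cite{storm} corrects the previous gradient estimate by a same-sample
difference, so its accuracy depends on how far the query moves. Queries at
running averages \cite{cutkosky} move by $O(R/K)$ per step, which gives
mean-square error $O(1/K)$ \cite{dahan,ycf}. The resulting bound
\eqref{eq:source} is nevertheless no better than that of \cite{lan}, which
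uses no recursion. We use the accurate estimate to make cuts. The obstacle is
that a center of gravity can jump at every cut, while the estimate is accurate
only along a slowly moving path.

\paragraph{Contributions and scope.}
{\it VR-Centroid} keeps the interpolation and the recursive estimate of
\cite{ycf}. Its auxiliary variable is the mean of a log-concave measure.
\begin{enumerate}
\item For every block length $N$ dividing $K$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:intro}
\E[f(x_{\rm out})-f(x^\star)]
=O\left(\frac{(Le^{-N/d}+(N-1)^{3/2}L_\delta)R^2}{K^2}
+\frac{R\sigma}{\sqrt K}\right)
\end{equation}
with $O(K)$ evaluations on every sample path. The choice $N=1$ recovers the
rate of \cite{lan}. The choice $N=K$ multiplies the first term of
\eqref{eq:source} by $e^{-K/d}$.

\item With $D=d\log(e+LR^2/\epsilon)$, accuracy $\epsilon$ costs
\begin{equation}\label{eq:complexity}
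O\left(D+D^{3/4}\sqrt{L_\delta R^2/\epsilon}+R^2\sigma^2/\epsilon^2\right)
\end{equation}
evaluations. If $L_\delta R\le\sigma$, this is the additive cost
$O(D+R^2\sigma^2/\epsilon^2)$, with no isotropy or tail condition. For example,
let $L_\delta R=\sigma$, $\epsilon=R\sigma/\sqrt d$, and $LR^2/\epsilon=d^4$.
The bounded-variance guarantees of \cite{ycf,lan,mosz} all require at least
order $d^2$ evaluations, whereas \eqref{eq:complexity} is $O(d\log d)$.

\item The same proof improves the diagonal bound of \cite[Theorem~2]{ycf}.
Under a known matrix curvature bound $H$, it also gives the dimension-free
initial-error term $\Tr(H)R^2/K^3$. A standard lower-bound construction shows
that \eqref{eq:intro} with $N=K$ is sharp when $L_\delta R\le\sigma$.
\end{enumerate}

Several ingredients come from earlier work. The choice between a descent step
and a cut follows bundle methods \cite{hul}. Gaussian comparison measures for
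exponential weights appear in \cite{kakadeng}, and projection of the mean in
\cite{hoeven}. The local output is an accuracy certificate in the sense of
\cite{nor}. The outer loop adapts ball acceleration \cite{ball}, momentum
damping \cite{ms}, and the stochastic proximal scheme of \cite{asi}. Our
contribution is to couple the cuts to slowly moving queries and to control the
resulting errors without logarithmic losses. We claim no novelty for the
noiseless case.

Unlike {\it VR-Adam-SHANG}, the method needs $K$, $\sigma$, and $L_\delta$ as
inputs. Integrals of explicitly known log-concave densities are treated as
free, as in the classical center-of-gravity method, and the absolute constants
are large. We do not settle the question of \cite{mosz} as posed, since it
allows only one evaluation per sample and assumes no smoothness.

\paragraph{Notation and assumptions.}
We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_P^2=\ip{Px}{x}$,
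$a_+=\max\{a,0\}$, and $\cB_R=\{y:\|y\|\le R/2\}$. The letters $c$ and $C$
denote positive absolute constants that may change between occurrences. We
assume that $x^\star\in\cB_R$ and that, for a known matrix $H\succ0$,
\begin{equation}\label{eq:smooth}
0\le D_f(y,x):=f(y)-f(x)-\ip{\nabla f(x)}{y-x}\le\tfrac12\|y-x\|_H^2,
\qquad x,y\in\R^d.
\end{equation}
The setting of \cite{ycf} is $H=LI$. Let $h_1,\dots,h_d$ be the eigenvalues of
$H$. For an integer $N\ge1$, define $L_N>0$ by
$\sum_i(\log(h_i/L_N))_+=N$. Let $P$ have the eigenvectors of $H$ and the
eigenvalues $\max\{1,h_i/L_N\}$. Then
\begin{equation}\label{eq:P}
P\succeq I,\qquad H\preceq L_NP,\qquad \log\det P=N.
\end{equation}
For $H=LI$ we have $L_N=Le^{-N/d}$ and $P=e^{N/d}I$.

Each new sample is independent of the past. The noise
$Z(x,\xi)=\nabla f(x,\xi)-\nabla f(x)$ satisfies the three conditions of
\cite{ycf} for all $x,y\in\R^d$.
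\begin{assumption}[Unbiasedness]\label{a1}
$\E_\xi Z(x,\xi)=0$.
\end{assumption}
\begin{assumption}[Bounded variance]\label{a2}
$\E_\xi Z(x,\xi)_i^2\le\sigma_i^2$ for each $i$, and
$\sigma^2=\sum_i\sigma_i^2$.
\end{assumption}
\begin{assumption}[Mean-square smoothness]\label{a3}
$\E_\xi\|Z(x,\xi)-Z(y,\xi)\|^2\le L_\delta^2\|x-y\|^2$.
\end{assumption}
Outside Corollary~\ref{cor:box}, only the total variance $\sigma^2$ is used.
We put $\bar L_\delta=L_\delta$ if $N\ge2$ and $\bar L_\delta=0$ if $N=1$.

\section{Local VR-Centroid}\label{sec:local}

The local method works near a given ball. It returns a point and an affine
minorant of $f$, which certifies that no point of the ball is much better.
Section~\ref{sec:outer} applies it to a sequence of small balls.

\subsection{Algorithm}

Fix a center $z$, a radius $r>0$, and a tolerance $\varphi>0$. Let
$\cB=\{u:\|u-z\|\le r\}$ and $b=r/\sqrt N$. The state at step $t$ consists of
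an incumbent $x_t^+$, a counter $m_t$, and a probability measure $\pi_t$ with
mean $y_t$ and covariance $\Sigma_t$. The counter determines the parameters
\begin{equation}\label{eq:parameters}
B_t=\frac{(m_t-1)^4}{N^3\varphi},\qquad
\lambda_t=\frac{m_t^4}{N^3\varphi}-B_t,\qquad
\tilde\alpha_t=\frac{\lambda_t}{B_t+\lambda_t},\qquad
\rho_t=1-\frac1{m_t}.
\end{equation}
The query, the estimate, and the corrected points are
\begin{subequations}\label{eq:updates}
\begin{align}
x_t&=(1-\tilde\alpha_t)x_t^++\tilde\alpha_ty_t,\\
g_t&=\nabla f(x_t,\xi_t)
+\rho_t\bigl(g_{t-1}-\nabla f(x_{t-1},\xi_t)\bigr),\label{eq:g}\\
\tilde y_t&=y_t-b\,P^{-1}g_t/\|g_t\|_{P^{-1}},\qquad
\tilde x_t=(1-\tilde\alpha_t)x_t^++\tilde\alpha_t\tilde y_t.\label{eq:corr}
\end{align}
\end{subequations}
The second term of \eqref{eq:g} is omitted when $\rho_t=0$, and
$\tilde y_t=y_t$ when $g_t=0$. Each step selects a convex penalty $\psi_t$ and
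updates the measure by
\begin{equation}\label{eq:measure}
\begin{aligned}
\pi_{t+1}(du)&\propto e^{-\psi_t(u)-\ip{\beta_t}{u-z}}\pi_t(du),\\
\beta_t&=\operatorname*{argmin}_{\beta\in\R^d}
\Bigl\{\log\int e^{-\psi_t(u)-\ip{\beta}{u-z}}\pi_t(du)+r\|\beta\|\Bigr\}.
\end{aligned}
\end{equation}
The linear term acts as a projection: it keeps the mean in $\cB$.

\begin{algorithm}[H]
\caption{{\it VR-Centroid}: local version}\label{alg:local}
\small
\begin{algorithmic}[1]
\REQUIRE $z,r,\varphi,N$.
\STATE Set $t=1$, $m_1=1$, $x_1^+=z$, and $\pi_1=\mathcal N(z,b^2I/36)$.
\WHILE{$m_t\le N$ and $t\le4000N$}
\STATE Compute \eqref{eq:parameters} and \eqref{eq:updates} with a new sample
$\xi_t$.
\IF{$\lambda_t\|g_t\|_{\Sigma_t}\le1/2$}
\STATE \emph{Averaging:} $x_{t+1}^+=x_t$, $m_{t+1}=m_t+1$,
$\psi_t(u)=\lambda_t\ip{g_t}{u-y_t}$.
\ELSIF{$B_t\ip{g_t}{x_t^+-\tilde x_t}>1/40$}
\STATE \emph{Descent:} $x_{t+1}^+=\tilde x_t$, $m_{t+1}=m_t$, $\psi_t=0$.
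\ELSE
\STATE \emph{Cut:} $x_{t+1}^+=x_t^+$, $m_{t+1}=m_t$,
$\psi_t(u)=\theta_t\ip{g_t}{u-\tilde x_t}_+$, where
$\theta_t=\lambda_t/(1/40+\lambda_tb\|g_t\|_{P^{-1}})$.
\ENDIF
\STATE Form $\pi_{t+1}$ by \eqref{eq:measure} and increase $t$ by one.
\ENDWHILE
\RETURN the point $\hat x$ in \eqref{eq:output}, the queries $x_t$, and the
weights $w_t/W$.
\end{algorithmic}
\end{algorithm}

Let $\tau$ be the number of steps performed, and let $\cA,\cD,\cC$ be the sets
of averaging, descent, and cut steps. Put $w_t=\lambda_t$ on $\cA$ and $w_t=0$
on $\cD$. Choose $(w_t)_{t\in\cC}\in\prod_{t\in\cC}[0,\theta_t]$ as the
least-norm minimizer of $\max_{u\in\cB}\Gamma(w,u)$, where
\[
\Gamma(w,u)=\sum_{t\in\cA}\lambda_t\ip{g_t}{y_t-u}
+\sum_{t\in\cC}w_t\ip{g_t}{\tilde x_t-u}.
\]
This choice uses only observed quantities. Write
$\ell_t(u)=f(x_t)+\ip{\nabla f(x_t)}{u-x_t}$ and
$W=\sum_tw_t=B_{\tau+1}+\sum_{t\in\cC}w_t$. Define
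\begin{equation}\label{eq:output}
\hat x=\frac1W\Bigl(B_{\tau+1}x_{\tau+1}^++\sum_{t\in\cC}w_t\tilde x_t\Bigr),
\qquad \ell=\frac1W\sum_tw_t\ell_t,\qquad v=\nabla\ell.
\end{equation}
Lemma~\ref{lem:entropy} shows that $W>0$. Convexity gives $\ell\le f$. The
function $\ell$ appears only in the analysis.

\subsection{Query motion and error recursion}

Set $U_t=g_t-\nabla f(x_t)$. For $t\le\tau$ we have $m_t\le N$. The inequality
$m^4-(m-1)^4\le4m^3$ gives
\begin{equation}\label{eq:steps}
\tilde\alpha_t\le\frac4{m_t},\qquad
\lambda_t\tilde\alpha_t\le\frac{16m_t^2}{N^3\varphi}\le\frac{16}{N\varphi}.
\end{equation}

\begin{lemma}[Iterate and query bounds]\label{lem:motion}
The update \eqref{eq:measure} is well defined, each $\pi_t$ is log-concave,
and $y_t\in\cB$. The points $x_t^+,x_t,\tilde x_t,\tilde y_t$ lie within
distance $2r$ of $z$, and
\begin{equation}\label{eq:motion}
(m_t-1)\|x_t-x_{t-1}\|\le24r,\qquad 2\le t\le\tau.
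\end{equation}
\end{lemma}
\begin{proof}
By induction, the density of $\pi_t$ is a Gaussian density times the
exponential of a finite concave piecewise affine function. It is positive and
log-concave, and all its exponential moments are finite. The objective in
\eqref{eq:measure} is therefore finite, strictly convex, and coercive. Its
optimality condition is $y_{t+1}-z\in r\,\partial\|\cdot\|(\beta_t)$, so
$y_{t+1}\in\cB$.

Next, $\|\tilde y_t-y_t\|\le\|\tilde y_t-y_t\|_P\le b\le r$. The remaining
points are convex combinations of $z$ and the points $y_j,\tilde y_j$, which
proves the distance bound. It follows that
$\|x_t-x_t^+\|\le3r\tilde\alpha_t$ and $\|\tilde x_t-x_t\|\le r\tilde\alpha_t$.
Since $x_t^+\in\{x_{t-1},\tilde x_{t-1},x_{t-1}^+\}$,
\[
\|x_t-x_{t-1}\|\le3r(\tilde\alpha_t+\tilde\alpha_{t-1})\le24r/m_{t-1}.
\]
Now use $m_t-1\le m_{t-1}$.
\end{proof}

The bound \eqref{eq:motion} holds however far the mean jumps. We can therefore
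apply the error recursion of \cite{ycf}, with the counter in place of the
iteration number.

\begin{lemma}[Weighted error moments]\label{lem:error}
Under Assumptions~\ref{a1}--\ref{a3},
\[
\E\sum_{t\le\tau}m_t^2\|U_t\|^2\le(4000N)^2(\sigma+24\bar L_\delta r)^2.
\]
\end{lemma}
\begin{proof}
For $2\le t\le\tau$, \eqref{eq:g} gives
\[
m_tU_t=(m_t-1)U_{t-1}+Z(x_t,\xi_t)
+(m_t-1)\bigl(Z(x_t,\xi_t)-Z(x_{t-1},\xi_t)\bigr).
\]
The event $\{t\le\tau\}$ and the quantities $m_t,x_t,x_{t-1},U_{t-1}$ are
determined before $\xi_t$ is drawn. Conditionally on that history, the sum of
the last two terms has mean zero. By \eqref{eq:motion}, its conditional $L^2$
norm is at most $\sigma+24\bar L_\delta r$; when $N=1$, the last term vanishes
because $m_t=1$. Since $m_t-1\le m_{t-1}$, the numbers
$q_t=\E[\mathbf 1_{\{t\le\tau\}}m_t^2\|U_t\|^2]$ satisfy
\[
q_1\le\sigma^2,\qquad q_t\le q_{t-1}+(\sigma+24\bar L_\delta r)^2.
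\]
Thus $q_t\le t(\sigma+24\bar L_\delta r)^2$. Sum over $t\le4000N$.
\end{proof}

\subsection{Entropy and objective dissipation}

Linear images of log-concave measures are log-concave. If a real random
variable $V$ has a log-concave density, mean zero, and variance $\kappa^2>0$,
then its density is at most $1/\kappa$, and
\[
\Pr(V\ge0)\ge1/e,\qquad \Pr(|V|>a\kappa)\le e^{1-a}\quad(a\ge0);
\]
see \cite[Section~5]{lv}. The first two facts give
\begin{equation}\label{eq:anti}
\Pr(V\ge\kappa/10)\ge1/e-1/10>1/4.
\end{equation}
The third gives $\E|V|^j\le e\,j!\,\kappa^j$, and hence
\begin{equation}\label{eq:mgf}
\E e^{-V}\le1+e\textstyle\sum_{j\ge2}\kappa^j\le1+e/2\le e
\qquad\text{if }\kappa\le1/2.
\end{equation}
In the next lemma, relative entropy plays the role of the squared distance in
the usual accelerated energy.

\begin{lemma}[Entropy block]\label{lem:entropy}
On every sample path, $W>0$ and
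\begin{equation}\label{eq:Gamma}
\max_{u\in\cB}\Gamma(w,u)\le19N+|\cA|-|\cC|/10.
\end{equation}
\end{lemma}
\begin{proof}
Fix $u\in\cB$ and let $\nu=\mathcal N(u,b^2P^{-1}/36)$. By \eqref{eq:P},
\[
\KL(\nu\|\pi_1)=\frac{18\|u-z\|^2}{b^2}
+\frac12\bigl(\Tr P^{-1}-d+\log\det P\bigr)\le19N.
\]
Use $\ip{\beta_t}{u-z}\le r\|\beta_t\|$ and compare $\beta_t$ with $\beta=0$ in
\eqref{eq:measure}. This gives
\begin{equation}\label{eq:klstep}
\KL(\nu\|\pi_{t+1})-\KL(\nu\|\pi_t)
\le\int\psi_t\,d\nu+\log\int e^{-\psi_t}d\pi_t.
\end{equation}
For $u'\sim\pi_t$, put $V=\lambda_t\ip{g_t}{u'-y_t}$. It has mean zero and
standard deviation $\kappa=\lambda_t\|g_t\|_{\Sigma_t}$. In an averaging step,
the right side of \eqref{eq:klstep} is at most $\psi_t(u)+1$ by \eqref{eq:mgf};
the case $g_t=0$ is immediate. In a descent step it is zero.

In a cut, $\kappa>1/2$. By \eqref{eq:corr},
$\lambda_t(\tilde x_t-\tilde y_t)=B_t(x_t^+-\tilde x_t)$. Since the descent
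test failed,
\[
\lambda_t\ip{g_t}{u'-\tilde x_t}
=V+\lambda_tb\|g_t\|_{P^{-1}}-B_t\ip{g_t}{x_t^+-\tilde x_t}
\ge V+\lambda_tb\|g_t\|_{P^{-1}}-\tfrac1{40}.
\]
Thus $\psi_t(u')\ge1$ whenever $V\ge1/20$. As $\psi_t\ge0$, \eqref{eq:anti}
gives
\[
\int e^{-\psi_t}d\pi_t\le1-\tfrac14(1-e^{-1})\le e^{-1/6}.
\]
Subadditivity of the positive part and $\theta_tb\|g_t\|_{P^{-1}}\le1$ give
\[
\int\psi_t\,d\nu\le\psi_t(u)+\frac{\theta_tb\|g_t\|_{P^{-1}}}{6\sqrt{2\pi}}
\le\psi_t(u)+\frac1{15}.
\]
The right side of \eqref{eq:klstep} is therefore at most $\psi_t(u)-1/10$.

Summing over $t$ and using $\KL\ge0$, we obtain
\[
\min_{w'}\Gamma(w',u)=-\sum_t\psi_t(u)\le19N+|\cA|-|\cC|/10,\qquad u\in\cB,
\]
where $w'$ ranges over $\prod_{t\in\cC}[0,\theta_t]$. The function $\Gamma$ is
affine in each argument, and both domains are compact and convex. The minimax
theorem yields \eqref{eq:Gamma}.

If $\cA\ne\emptyset$, then $W>0$. Otherwise $B_t=0$ throughout, so all $4000N$
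steps are cuts. The right side of \eqref{eq:Gamma} is then negative, which
excludes $w=0$.
\end{proof}

\begin{lemma}[Objective block]\label{lem:objective}
Suppose that \eqref{eq:smooth} holds and that
\begin{equation}\label{eq:feasible}
\varphi\ge c_0L_Nr^2/N^2,\qquad c_0=25600.
\end{equation}
Put $I_t=B_{t+1}f(x_{t+1}^+)-B_tf(x_t^+)$. Then $I_t=0$ for $t\in\cC$, and for
all $u\in\cB$,
\begin{align*}
I_t-w_t\ell_t(u)&\le\lambda_t\ip{g_t}{y_t-u}+2r\lambda_t\|U_t\|,&&t\in\cA,\\
I_t&\le-\tfrac1{80}+4r\lambda_t\|U_t\|,&&t\in\cD,\\
w_t\bigl(f(\tilde x_t)-\ell_t(u)\bigr)
&\le w_t\ip{g_t}{\tilde x_t-u}+\tfrac1{80}+3rw_t\|U_t\|,&&t\in\cC.
\end{align*}
\end{lemma}
\begin{proof}
In an averaging step,
$(B_t+\lambda_t)f(x_t)=B_t\ell_t(x_t^+)+\lambda_t\ell_t(y_t)$. Since
$\ell_t\le f$,
\[
I_t\le\lambda_t\ell_t(y_t)
=\lambda_t\ell_t(u)+\lambda_t\ip{g_t-U_t}{y_t-u}.
\]
The first bound follows from $\|y_t-u\|\le2r$.

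For the other steps, \eqref{eq:P} gives
$D_f(\tilde x_t,x_t)\le\tilde\alpha_t^2L_Nb^2/2$. By \eqref{eq:steps} and
\eqref{eq:feasible},
\begin{equation}\label{eq:curvature}
40(B_t+\lambda_t)D_f(\tilde x_t,x_t)
\le\frac{20\lambda_t\tilde\alpha_tL_Nr^2}{N}
\le\frac{320L_Nr^2}{N^2\varphi}\le\frac1{80}.
\end{equation}
In a descent step, $f(x_t^+)\ge\ell_t(x_t^+)$ and \eqref{eq:curvature} give
$I_t\le B_t\ip{g_t-U_t}{\tilde x_t-x_t^+}+1/80$. Apply the descent test and
$B_t\|\tilde x_t-x_t^+\|\le4rB_t\tilde\alpha_t\le4r\lambda_t$.

In a cut, the incumbent and the counter do not change, so $I_t=0$. Also,
\[
f(\tilde x_t)-\ell_t(u)=\ip{g_t-U_t}{\tilde x_t-u}+D_f(\tilde x_t,x_t).
\]
Multiply by $w_t\le\theta_t\le40\lambda_t$, and use \eqref{eq:curvature} and
$\|\tilde x_t-u\|\le3r$.
\end{proof}

\subsection{The certificate bound}

Heavy-tailed noise may exhaust the step budget while the counter is still
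small. In that event the descent steps and cuts leave a negative surplus. We
use it to absorb the part of the error that is linear in $\|U_t\|$. The
quadratic remainder has the weights of Lemma~\ref{lem:error}.

\begin{theorem}[Local certificate]\label{thm:local}
Assume \eqref{eq:smooth}, \eqref{eq:feasible}, and
Assumptions~\ref{a1}--\ref{a3}. Algorithm~\ref{alg:local} makes at most $8000N$
gradient evaluations, and there is a random variable $Q\ge0$ with
\begin{equation}\label{eq:certificate}
f(\hat x)\le\ell(z)-r\|v\|+21\varphi+Q,\qquad
\E Q\le\frac{Cr^2(\sigma+\bar L_\delta r)^2}{N\varphi}.
\end{equation}
The ball $\cB$ need not contain a minimizer of $f$.
\end{theorem}
\begin{proof}
Each step uses at most two evaluations. Let $\omega_t=\lambda_t$ on
$\cA\cup\cD$ and $\omega_t=w_t$ on $\cC$. Sum the bounds of
Lemma~\ref{lem:objective}, noting that $B_1=0$. Jensen's inequality,
\eqref{eq:Gamma}, and $|\cA|\le N$ give, for all $u\in\cB$,
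\begin{align*}
W\bigl(f(\hat x)-\ell(u)\bigr)
&\le20N-\frac{|\cC|+|\cD|}{80}+4r\sum_t\omega_t\|U_t\|\\
&\le\Bigl[21N-\frac{|\cC|+|\cD|}{160}\Bigr]+640r^2\sum_t\omega_t^2\|U_t\|^2.
\end{align*}
The second line applies $a\le1/160+40a^2$ to each error term. If $|\cA|=N$,
then $W\ge B_{\tau+1}=N/\varphi$. Otherwise $|\cC|+|\cD|>3999N$ and the bracket
is negative. In both cases the bracket is at most $21\varphi W$. Since
$\min_{\cB}\ell=\ell(z)-r\|v\|$, the first claim holds with
$Q=640r^2W^{-1}\sum_t\omega_t^2\|U_t\|^2$.

It remains to bound $\omega_t^2/W$. For $t\in\cA$ we have $W\ge B_t+\lambda_t$,
so $\omega_t^2/W\le\lambda_t\tilde\alpha_t$. For $t\in\cD$ the descent test
forces $m_t\ge2$. Hence $W\ge B_t\ge(B_t+\lambda_t)/16$ and
$\omega_t^2/W\le16\lambda_t\tilde\alpha_t$. For $t\in\cC$ with $w_t>0$,
monotonicity of $a\mapsto a^2/(B_t+a)$ gives
\[
\frac{w_t^2}W\le\frac{w_t^2}{B_t+w_t}
\le\frac{1600\lambda_t^2}{B_t+40\lambda_t}\le1600\lambda_t\tilde\alpha_t.
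\]
By \eqref{eq:steps}, $Q\le Cr^2(N^3\varphi)^{-1}\sum_tm_t^2\|U_t\|^2$.
Lemma~\ref{lem:error} completes the proof.
\end{proof}

\section{Accelerated VR-Centroid}\label{sec:outer}

In \eqref{eq:certificate}, $L_\delta$ enters only through $L_\delta r$. An
accelerated outer loop with $O(T)$ iterations can use radii as small as
$O(R/T^{3/2})$. This is what moves $L_\delta$ into the $1/K^2$ term.

\subsection{Algorithm}

The weights $w_t$ depend on the noise in $g_t$, so we estimate $v$ from new
samples. For each $t$ with $w_t>0$, average $\lceil Nw_t/W\rceil$ new sampled
gradients at $x_t$, and combine these averages with weights $w_t/W$. We call
the result $v'$ a \emph{resampled slope}. It costs at most $4001N$ evaluations.
Conditionally on all earlier samples,
\begin{equation}\label{eq:resample}
\E v'=v,\qquad
\E\|v'-v\|^2\le\sum_{t:\,w_t>0}\frac{(w_t/W)^2\sigma^2}{\lceil Nw_t/W\rceil}
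\le\frac{\sigma^2}N.
\end{equation}

\begin{algorithm}[H]
\caption{{\it VR-Centroid}: accelerated version}\label{alg:outer}
\small
\begin{algorithmic}[1]
\REQUIRE $R>0$, $\varepsilon>0$, and integers $N,T\ge1$.
\STATE Set $k=0$, $n_0=1$, $A_0=0$, $X_0=Y_0=0$, and $s=R/\sqrt T$.
\WHILE{$n_k\le T$ and $k<4T$}
\STATE $a_k=R^2\bigl(n_k^4-(n_k-1)^4\bigr)/(\varepsilon T^4)$,\quad
$A_k^+=A_k+a_k$,\quad $\alpha_k=a_k/A_k^+$.
\STATE $z_k=(1-\alpha_k)X_k+\alpha_kY_k$,\quad $r_k=\alpha_ks$,\quad
$\varphi_k=s^2/(336A_k^+)$.
\STATE Run Algorithm~\ref{alg:local} with $(z_k,r_k,\varphi_k,N)$ to obtain
$\hat x_k$. Draw two independent resampled slopes $v_k'$ and $v_k''$.
\STATE $\zeta_k=s/\max\{s,2a_k\|v_k'\|\}$,\quad $\eta_k=\zeta_ka_k$,\quad
$A_{k+1}=A_k+\eta_k$.
\STATE $X_{k+1}=\bigl((1-\zeta_k)A_kX_k+\zeta_kA_k^+\hat x_k\bigr)/A_{k+1}$.
\STATE Let $Y_{k+1}$ be the projection of $Y_k-\eta_kv_k''$ onto $\cB_R$.
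\STATE Set $n_{k+1}=n_k+1$ if $\zeta_k=1$, and $n_{k+1}=n_k$ otherwise.
Increase $k$ by one.
\ENDWHILE
\RETURN $x_{\rm out}=X_k$.
\end{algorithmic}
\end{algorithm}

An iteration is \emph{full} if $\zeta_k=1$ and \emph{damped} otherwise. The
full iterations alone give $A_k\ge R^2(n_k-1)^4/(\varepsilon T^4)$, so
$\alpha_k\le4/n_k$. We also have $a_k\le4R^2n_k^3/(\varepsilon T^4)$.
Consequently, every iteration performed satisfies
\begin{equation}\label{eq:outersteps}
a_k\alpha_k\le\frac{16R^2}{\varepsilon T^2},\qquad
a_k\alpha_k^3\le\frac{256R^2}{\varepsilon T^4},\qquad
A_{k+1}\ge\zeta_kA_k^+>0,\qquad
\frac{\eta_k^2}{A_{k+1}}\le a_k\alpha_k.
\end{equation}

\subsection{Convergence analysis}

Let $v_k$ and $Q_k$ be the quantities of Theorem~\ref{thm:local} for the $k$th
local run. Put $e_k'=v_k'-v_k$ and $e_k''=v_k''-v_k$, and define
\[
\cE_k=A_k\bigl(f(X_k)-f(x^\star)\bigr)+\tfrac12\|Y_k-x^\star\|^2.
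\]

\begin{lemma}[One-step energy bound]\label{lem:outer}
Suppose that the $k$th local run satisfies \eqref{eq:certificate}. Let
$\chi_k=1$ for a full iteration and $\chi_k=-1$ for a damped one. Then
\[
\cE_{k+1}-\cE_k\le\frac{\chi_ks^2}8-\eta_k\ip{e_k''}{Y_k-x^\star}+A_{k+1}S_k,
\]
where $S_k=a_k\alpha_k\bigl(4\|e_k'\|^2+\|e_k''-e_k'\|^2\bigr)+Q_k\ge0$.
\end{lemma}
\begin{proof}
The minorant $\ell$ of this run is affine, so
\[
A_k^+\ell(z_k)=A_k\ell(X_k)+a_k\ell(Y_k)
\le A_kf(X_k)+a_kf(x^\star)+a_k\ip{v_k}{Y_k-x^\star}.
\]
Convexity gives
$A_{k+1}f(X_{k+1})\le(1-\zeta_k)A_kf(X_k)+\zeta_kA_k^+f(\hat x_k)$. Insert
\eqref{eq:certificate}, using $A_k^+r_k=a_ks$ and $21A_k^+\varphi_k=s^2/16$.
Since projection is nonexpansive and $x^\star\in\cB_R$, we get
\[
\cE_{k+1}-\cE_k\le-s\eta_k\|v_k\|+\frac{\eta_k^2}2\|v_k''\|^2
-\eta_k\ip{e_k''}{Y_k-x^\star}+\frac{s^2}{16}+\zeta_kA_k^+Q_k.
\]
We have $\eta_k\|v_k'\|\le s/2$, with equality in a damped iteration. Young's
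inequality gives
\begin{align*}
-s\eta_k\|v_k\|&\le-s\eta_k\|v_k'\|+s^2/16+4\eta_k^2\|e_k'\|^2,\\
\tfrac12\eta_k^2\|v_k''\|^2
&\le\tfrac12s\eta_k\|v_k'\|+\eta_k^2\|e_k''-e_k'\|^2.
\end{align*}
The terms not involving $e_k',e_k''$, or $Q_k$ add up to
$s^2/8-s\eta_k\|v_k'\|/2\le\chi_ks^2/8$. The last two bounds in
\eqref{eq:outersteps} finish the proof.
\end{proof}

\begin{theorem}[Stochastic objective bound]\label{thm:main}
Assume \eqref{eq:smooth}, Assumptions~\ref{a1}--\ref{a3}, and
$x^\star\in\cB_R$. For integers $N,T\ge1$, put $K=NT$ and
\begin{equation}\label{eq:eps}
\varepsilon=5376\,c_0\left[\frac{(L_N+(N-1)^{3/2}L_\delta)R^2}{K^2}
+\frac{R\sigma}{\sqrt K}\right].
\end{equation}
On every sample path, Algorithm~\ref{alg:outer} makes at most $CK$ gradient
evaluations and uses each sample at most twice. Its output satisfies
\begin{equation}\label{eq:main}
\E[f(x_{\rm out})-f(x^\star)]
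\le C\left[\frac{(L_N+(N-1)^{3/2}L_\delta)R^2}{K^2}
+\frac{R\sigma}{\sqrt K}\right].
\end{equation}
For $H=LI$, this is \eqref{eq:intro}.
\end{theorem}
\begin{proof}
There are at most $4T$ iterations, each with at most $16002N$ evaluations. By
\eqref{eq:outersteps} and \eqref{eq:eps},
\begin{equation}\label{eq:ratio}
\frac{r_k^2}{\varphi_k}=336\,a_k\alpha_k
\le\frac{5376R^2}{\varepsilon T^2}\le\frac{N^2}{c_0L_N}.
\end{equation}
Thus \eqref{eq:feasible} holds. Theorem~\ref{thm:local} applies to each local
run, conditionally on the history before it.

Let $\bar k$ be the number of iterations and put
$M_k=-\sum_{j<k}\eta_j\ip{e_j''}{Y_j-x^\star}$. Sum Lemma~\ref{lem:outer}, and
use $\cE_0\le R^2/8$ and $M_{\bar k}\le R^2/8+2M_{\bar k}^2/R^2$. Since $A_k$ is
nondecreasing,
\[
A_{\bar k}\bigl(f(x_{\rm out})-f(x^\star)\bigr)
\le\frac{R^2}8\Bigl(2+\frac1T\sum_{k<\bar k}\chi_k\Bigr)
+\frac{2M_{\bar k}^2}{R^2}+A_{\bar k}\sum_{k<\bar k}S_k.
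\]
If there are $T$ full iterations, the first term on the right is at most
$3R^2/8$, and $A_{\bar k}\ge R^2/\varepsilon$. Otherwise there are fewer than
$T$ full iterations and more than $3T$ damped ones, and that term is negative.
In both cases,
\begin{equation}\label{eq:pathwise}
f(x_{\rm out})-f(x^\star)
\le\varepsilon+\frac{2M_{\bar k}^2}{R^2A_{\bar k}}+\sum_{k<\bar k}S_k.
\end{equation}

The quantities $\eta_k$ and $A_{k+1}$ are determined before $v_k''$ is drawn.
Let $\E_k'$ denote expectation conditional on the history at that time. By
\eqref{eq:resample}, \eqref{eq:outersteps}, and $\|Y_k-x^\star\|\le R$, on the
event $\{k<\bar k\}$ we have
\[
\E_k'\frac{M_{k+1}^2}{A_{k+1}}
\le\frac{M_k^2+\eta_k^2R^2\sigma^2/N}{A_{k+1}}
\le\frac{M_k^2}{A_k}+\frac{16R^4\sigma^2}{\varepsilon NT^2},
\]
where $M_0^2/A_0$ is read as zero. This event is determined before iteration
$k$. Summing over $k<4T$ gives
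\[
\E\bigl[M_{\bar k}^2/(R^2A_{\bar k})\bigr]\le64R^2\sigma^2/(\varepsilon K).
\]

Next, condition on the history before iteration $k$. By
\eqref{eq:certificate}, \eqref{eq:resample}, and the equality in
\eqref{eq:ratio}, the conditional mean of $S_k$ is at most
\[
\frac CN\bigl(a_k\alpha_k\sigma^2+a_k\alpha_k^3\bar L_\delta^2s^2\bigr)
\le\frac C\varepsilon\left(\frac{R^2\sigma^2}{NT^2}
+\frac{\bar L_\delta^2R^4}{NT^5}\right).
\]
Taking expectations in \eqref{eq:pathwise} now yields
\[
\E[f(x_{\rm out})-f(x^\star)]\le\varepsilon
+\frac C\varepsilon\left(\frac{R^2\sigma^2}K
+\frac{N^3\bar L_\delta^2R^4}{K^4}\right).
\]
Since $N^3\bar L_\delta^2\le8(N-1)^3L_\delta^2$, the right side is at most
$C\varepsilon$.
\end{proof}

\begin{corollary}[Initial-error decay]\label{cor:exp}
With $N=K$ and $T=1$, Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:exp}
\E[f(x_{\rm out})-f(x^\star)]\le
C\left[\min\left\{\frac{LR^2}{K^2}e^{-K/d},\frac{\Tr(H)R^2}{K^3}\right\}
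+\frac{R\sigma+L_\delta R^2}{\sqrt K}\right],
\end{equation}
where $L=\max_ih_i$. A further $K$ evaluations give an estimate $g$ with
$\E\|g-\nabla f(x_{\rm out})\|^2\le\sigma^2/K$.
\end{corollary}
\begin{proof}
The definition of $L_K$ gives $K\le d\log(L/L_K)$. Since $(\log a)_+\le a$, it
also gives $K\le\Tr(H)/L_K$. For the last claim, average $K$ new sampled
gradients at $x_{\rm out}$.
\end{proof}

\begin{corollary}[Logarithmic dependence on smoothness]\label{cor:complexity}
Let $H=LI$ and $\epsilon>0$. An expected objective gap of at most $\epsilon$ is
reached within the number of evaluations in \eqref{eq:complexity}. If
$L_\delta R\le\sigma$, this number is
$O\bigl(d\log(e+LR^2/\epsilon)+R^2\sigma^2/\epsilon^2\bigr)$.
\end{corollary}
\begin{proof}
Take $N=\lceil D\rceil$, so that $L_NR^2\le\epsilon$. By \eqref{eq:main}, it
suffices to let $K$ be the first multiple of $N$ above
$C\bigl(1+N^{3/4}\sqrt{L_\delta R^2/\epsilon}+R^2\sigma^2/\epsilon^2\bigr)$.
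The second claim follows from
$D^{3/4}(L_\delta^2R^4/\epsilon^2)^{1/4}\le D+L_\delta^2R^4/\epsilon^2$.
\end{proof}

\subsection{Diagonal scaling}

\begin{corollary}[Box bound]\label{cor:box}
Assume \eqref{eq:smooth} with diagonal $H$, Assumptions~\ref{a1}--\ref{a3}, and
$\|x^\star\|_\infty\le R/2$. After a diagonal change of variables,
Algorithm~\ref{alg:outer} with $K=NT$ makes at most $CK$ evaluations and gives
\[
\E[f(x_{\rm out})-f(x^\star)]\le
C\left[\frac{\bigl(\Tr(H)e^{-N/d}+d(N-1)^{3/2}L_\delta\bigr)R^2}{K^2}
+\frac{R\sum_i\sigma_i}{\sqrt K}\right].
\]
\end{corollary}
\begin{proof}
Let $\Omega$ be diagonal with
$\Omega_{ii}=1/d+H_{ii}/\Tr(H)+\sigma_i/\sum_j\sigma_j$, omitting the last term
if $\sigma=0$. The function $u\mapsto f(\Omega^{-1/2}u)$ has a minimizer of
norm at most $\sqrt3R/2$. It satisfies \eqref{eq:smooth} with the matrix
$\Tr(H)I$. Its noise has total variance at most
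$\sum_i\sigma_i^2/\Omega_{ii}\le(\sum_i\sigma_i)^2$ and satisfies
Assumption~\ref{a3} with constant $\|\Omega^{-1}\|L_\delta\le dL_\delta$. Apply
Theorem~\ref{thm:main}.
\end{proof}

For $H=LI$, the worst-case bound of \cite[Theorem~2]{ycf} has order
$dLR^2/K^2+(\sqrt d\,R\sigma+dL_\delta R^2)/\sqrt K$. With $N=K$,
Corollary~\ref{cor:box} gains the factor $e^{-K/d}$ in the first term. It also
replaces $\sqrt d\,\sigma$ by $\sum_i\sigma_i\le\sqrt d\,\sigma$, the noise
coefficient known for diagonal AdaGrad \cite{kov1}.

\subsection{Sharpness}

The following bound uses the classical resisting-oracle and two-point
arguments \cite{ny}, with local smoothing as in \cite{gn}. We include a proof
so that the optimality claim can be checked directly.

\begin{proposition}[Lower bound]\label{prop:lower}
Fix $d,K\ge1$, $L,R>0$, and $\sigma\ge0$. Consider a method that makes at most
$K$ gradient evaluations, may reuse samples, and has no other source of
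randomness. There is an instance with $H=LI$, $L_\delta=0$, variance at most
$\sigma^2$, and $x^\star\in\cB_R$ on which its expected objective gap is at
least
\[
c\left[\frac{LR^2}{K^2}e^{-CK/d}
+\min\left\{LR^2,\frac{R\sigma}{\sqrt K}\right\}\right].
\]
\end{proposition}
\begin{proof}
It suffices to treat the two terms separately. For the second, assume
$\sigma>0$ and let $\mu=\min\{L,\sigma/(R\sqrt K)\}$. Take
$f_\pm(x,\xi)=\frac\mu2(x_1\mp R/2)^2+\xi x_1$ with
$\xi\sim\mathcal N(0,\sigma^2)$. A sample reveals only $\xi\mp\mu R/2$. The
relative entropy between the two laws of $K$ such observations is at most
$1/2$, so their total variation distance is at most $1/2$. For one sign, the
output therefore has $\pm x_1\le0$ with probability at least $1/4$. Its
expected gap is at least $\mu R^2/32$.

For the first term use exact gradients. Let $n=\min\{d,K+1\}$ and
$J=\lceil(K+1)/n\rceil$; the construction involves only the first $n$
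coordinates. Count the output as a query, pad to $nJ$ queries, and divide them
into stages $j=0,\dots,J-1$ of length $n$. Put $p_0=0$ and $r_j=4^{-j}$. At the
$k$th query $x$ of stage $j$, choose, among the coordinates not yet used in
this stage, one that maximizes $|x_i-p_{j,i}|$. Set $p_{j+1,i}=p_{j,i}\pm r_j$
on the side away from $x_i$, and introduce the convex $1$-Lipschitz piece
\[
\phi_{j,k}(u)=r_j\bigl(|u_i-p_{j+1,i}|-r_j/3-kr_j/(6n)\bigr).
\]
Let $\phi$ be the maximum of zero and all pieces. For $l\ge j+1$ we have
$\|p_l-p_{j+1}\|_\infty\le r_j/3$. Hence $\phi(p_J)=0$. Also
$\|p_J\|\le4\sqrt n/3$.

At the query above, $\Delta=\|x-p_{j+1}\|_\infty\ge r_j$, and the largest piece
of stage $j$ is at least $r_j\Delta/2$. Later pieces of this stage are at most
$\phi_{j,k}(x)-r_j^2/(6n)$. Pieces of later stages are at most
$r_j(\Delta+r_j/3)/4\le r_j\Delta/3$. Thus later pieces do not affect $\phi$
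within distance $r_j^2/(12n)$ of $x$. This distance exceeds $\delta=16^{-J}/n$.

Let $f_0(x)=\min_u\{\phi(u)+\|u-x\|^2/(2\delta)\}$. The minimizing $u$ is
within distance $\delta$ of $x$, so each answer $\nabla f_0(x)$ is determined
by the pieces already introduced. The function $f_0$ is convex and
$1/\delta$-smooth, with minimum zero at $p_J$. At every query,
$f_0\ge\phi-\delta/2\ge16^{-J}$. Finally, take
$f(x)=L\delta\gamma^2f_0(x/\gamma)$ with $\gamma=3R/(8\sqrt n)$, running the
construction on the rescaled queries. This function is $L$-smooth, has a
minimizer in $\cB_R$, and has gap at least $9LR^2\,256^{-J}/(64n^2)$ at the
output. Since $n\le2K$ and $J\le1+2K/d$, the claim follows.
\end{proof}

The origin always has gap at most $LR^2/8$. When $L_\delta R\le\sigma$,
Corollary~\ref{cor:exp} and Proposition~\ref{prop:lower} therefore determine
the best worst-case error of such methods for all $d$ and $K$, up to absolute
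constants in front and in the exponent. Both {\it VR-Adam-SHANG} and
{\it VR-Centroid} belong to this class of methods.

\section{Conclusion}

Under the assumptions of \cite{ycf}, recursive estimates along interpolated
queries are accurate enough to support one cut per sample. This makes the
initial error decay exponentially in $K/d$ while the stochastic term stays
free of the dimension. An accelerated outer loop then replaces $L$ in the
classical rate by $Le^{-N/d}+(N-1)^{3/2}L_\delta$.

We do not know whether the term $(N-1)^{3/2}L_\delta$ is optimal when it
dominates. It also remains to adapt to unknown $\sigma$ and $L_\delta$ without
logarithmic losses, and to replace the exact means and covariances by an
inexpensive matrix update.

\end{document}
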